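# Differentially-Private Distributed Algorithms for Monotone Aggregative Games with Near-Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a mediator, the players of an aggregative game must exchange messages to find a Nash equilibrium, and these messages can expose their cost functions. Wang and Nedić proved that strictly monotone games can be solved exactly despite growing message noise. Their 2022 preprint also states that the same algorithm hides an arbitrary change of one cost function with a finite privacy budget. We strengthen the first result, show that no algorithm has both properties, and determine what accuracy privacy does allow. Under the same noise, we obtain almost sure convergence in merely monotone games, with an explicit rate. Under pure $\epsilon$-differential privacy against an adversary who sees every message, we make each of $m$ players with $d$-dimensional decisions optimal to within $\tilde O(\sqrt{d/(m\min\{\epsilon,\epsilon^2\})})$. Lower bounds for fully interactive algorithms match this up to logarithmic factors, for budgets up to a constant multiple of $d$. For $\epsilon\le1$ they also show that a logarithmic factor is unavoidable. Both guarantees extend to stochastic games.

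## I. Introduction

In Cournot competition, demand response and congestion control, the cost of a player depends on its own decision and on the average of all decisions. When nobody is in a position to announce this average, the players have to estimate it over a communication network [3]. What they transmit depends on their costs, which they have good reason to conceal.

Differential privacy quantifies such concealment. Cummings et al. [4] compute private approximate equilibria of large aggregative games through a trusted mediator. The mediator-free methods of [5], [6] assume strong monotonicity, and give up exact convergence to keep the cumulative budget finite.

Wang and Nedić [1] attenuate the noise by gradually weakening the coupling between players. Their Theorem 1 gives almost sure convergence in strictly monotone games. Their Theorem 2 adds a finite budget against an arbitrary replacement of one cost function. The journal version [2] and the recent work [8] use a narrower notion, which protects only changes that preserve the behavior of the cost near the equilibrium. Directed networks are treated in [7]. For merely monotone games, Lei et al. [9] prove almost sure convergence with noiseless messages. Obstructions to combining privacy with accuracy are known for consensus [10] and for polymatrix games [11].

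These results leave open how accurately a monotone aggregative game can be solved when the whole cost function must be hidden. We answer this with an algorithm that works in stages. In each stage, every player learns with a penalty proportional to the distance from its previous average. Monotonicity forces the population to move less and less from stage to stage. Once the population is nearly still, each player's own regret bound shows that it is nearly best-responding.

**Contributions:** Let $N=m\min\{\epsilon,\epsilon^2\}/d$.

1. We remove strict monotonicity from Theorem 1 of [1] and obtain an almost sure rate, for every noise schedule admitted there (Theorem 1).
2. We show that Theorem 2 of [1] cannot hold as stated (Proposition 1). With the same adjacency and the same adversary, we achieve Nash gap $\tilde O(N^{-1/2})$ for every player (Theorem 2). To our knowledge, this is the first mediator-free guarantee for this class of games that vanishes as $m$ grows.
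3. We extend both results to stochastic pseudo-gradients with growing variance (Theorem 3).
4. We prove lower bounds of order $\sqrt{\ln N/N}$ for $\epsilon\le1$ and $N^{-1/2}$ for $1\le\epsilon\le d/6400$ (Theorem 4).

Several ingredients are borrowed. Restarting around successive averages follows recursive regularization [12]–[14], which uses quadratic penalties and controls a Euclidean residual. Such a residual controls only a mean square over players. We reach the worst player through a norm penalty and the midpoint argument of Proposition 2, which need no Lipschitz condition in a player's own decision. The mirror map comes from parameter-free online learning [15]. The gradient estimator is the randomized multilevel estimator of [16], used in optimization in [17], [18]. The one-bit reports are a variant of the mechanism of [19].

Sec. II sets up the problem. Sec. III presents the algorithm and analyzes its convergence and privacy. Sec. IV treats stochastic games, Sec. V proves the lower bounds, and Sec. VI concludes.

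**Notations:** $|\cdot|$ is the Euclidean norm and $\Pi_U$ is the projection onto $U$. We set $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$. For profiles $x=(x_1,\dots,x_m)$ we use the normalized quantities
$$\bar x=\frac1m\sum_ix_i,\quad \langle x,y\rangle_m=\frac1m\sum_i\langle x_i,y_i\rangle,\quad \|x\|_1=\frac1m\sum_i|x_i|,\quad \|x\|_2^2=\langle x,x\rangle_m .$$
Thus $|\bar x|\le\|x\|_1\le\|x\|_2$. The symbol $\tilde O$ hides logarithmic factors.

## II. Problem Formulation and Preliminaries

### A. On Aggregative Games

Player $i$ chooses $x_i\in K_i\subset\mathbb R^d$ to minimize $J_i(x)=f_i(x_i,\bar x)$. Let $K=\prod_iK_i$ and $\bar K=\frac1m\sum_iK_i$, and define
$$F_i(x_i,u)=\nabla_1f_i(x_i,u)+\tfrac1m\nabla_2f_i(x_i,u),\qquad \phi_i(x)=F_i(x_i,\bar x)=\nabla_{x_i}J_i(x).$$
Accuracy is measured by the Nash gap of the worst-off player,
$$\operatorname{gap}(x)=\max_i\Big[J_i(x)-\min_{y_i\in K_i}J_i(y_i,x_{-i})\Big].$$

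**Assumption 1.** Each $K_i$ is a nonempty compact convex subset of the unit ball. Each $f_i$ is continuously differentiable near $K_i\times\bar K$. The map $\phi$ is monotone: $\langle\phi(x)-\phi(y),x-y\rangle_m\ge0$ on $K$.

We let $G\ge1$ be a known bound on all $|\phi_i|$ over $K$. Monotonicity makes $J_i$ convex in $x_i$. Hence the Nash equilibria are the points $x^*\in K$ with $\langle\phi(x^*),y-x^*\rangle_m\ge0$ for all $y\in K$.

**Assumption 2.** For a known closed convex set $U\supseteq\bar K$, each $F_i$ is continuous on $K_i\times U$ and satisfies $|F_i(x_i,u)-F_i(x_i,u')|\le|u-u'|$ there.

The proofs in [1] use this condition with $U=\mathbb R^d$. The unit constants are a normalization. For radius $R$ and Lipschitz constant $\tilde L$, replace $f_i$ by $f_i(Rx_i,Ru)/(\tilde LR^2)$, so that gaps are measured in units of $\tilde LR^2$.

**Assumption 3.** The weight matrix $L$ is symmetric. Its off-diagonal entries are positive between neighbors and zero otherwise. It satisfies $L\mathbf 1=0$ and $\|I+L-\mathbf 1\mathbf 1^T/m\|<1$.

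The graph is therefore connected, and the eigenvalues of $L$ on $\mathbf 1^\perp$ lie in $(-2,-\nu]$ for some $\nu\in(0,2)$.

We use the following consequence of the Bernstein inequality for vector martingales.

**Lemma 1** ([23]). *Let $X_1,\dots,X_n$ be martingale differences in a Euclidean space, with $|X_t|\le b$ and conditional second moments at most $v$. If $0<sb\le v$, then*
$$\mathbb P\Big(\Big|\frac1n\sum_tX_t\Big|\ge s\Big)\le2\exp\Big(-\frac{ns^2}{3v}\Big).$$

### B. On Differential Privacy

The players have independent private randomness and may also use public randomness. Each message and each output of a player is a measurable function of its cost, its private randomness, the public randomness and earlier messages. The observation $\mathcal O$ consists of the public randomness and all messages, of which there may be infinitely many.

**Definition 1** ([1]). Two games are *adjacent* if they have the same strategy sets and graph and differ in the cost function of one player. The difference may be arbitrary.

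**Definition 2** ([1]). An algorithm is *$\epsilon$-differentially private* if $\mathbb P(\mathcal O\in A)\le e^\epsilon\,\mathbb P'(\mathcal O\in A)$ for all measurable $A$ and all pairs of adjacent games started from the same state.

The next lemma is the standard rectangle property of communication protocols.

**Lemma 2.** *Let the cost of each player $i$ range over a finite set $\mathcal T_i$.*

1. *If the costs are drawn independently, then the players' pairs (cost, private randomness) are conditionally independent given $\mathcal O$.*
2. *Under the cost profile $f$, the law of $\mathcal O$ has a density $\prod_i\pi_i(\mathcal O,f_i)$ with respect to a fixed probability measure $Q$. Given $\mathcal O$, the joint law of the outputs of the players with $|\mathcal T_i|=1$ does not depend on $f$.*
3. *If the algorithm is $\epsilon$-differentially private, then $0<\pi_i(\cdot,f_i)\le e^\epsilon\pi_i(\cdot,f_i')$ holds $Q$-almost surely.*

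*Proof.* Reveal the messages one at a time. Given the past, the next message is a function of a single player's pair, so conditioning on it preserves independence. Martingale convergence extends this to the whole sequence, which proves the first statement.

Now draw the costs uniformly. Let $Q$ be the law of $\mathcal O$, and put $\pi_i=|\mathcal T_i|\,\mathbb P(f_i\mid\mathcal O)$. Bayes' rule and conditional independence give the second statement. Under privacy, all the laws are equivalent to $Q$, so every factor is positive. Comparing adjacent profiles gives the third statement. ∎

**Proposition 1.** *There are two adjacent strongly monotone games such that no algorithm converging almost surely to the equilibrium in both is $\epsilon$-differentially private for any finite $\epsilon$.*

*Proof.* Take $m=2$, $K_1=K_2=[-1,1]$, and
$$f_1=\tfrac12x_1^2+x_1u-\theta x_1,\qquad f_2=\tfrac12x_2^2+x_2u,\qquad\theta\in\{0,1\}.$$
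Then $\phi(x)=(2x_1+x_2/2-\theta,\;2x_2+x_1/2)$ and $x^*=(8\theta/15,-2\theta/15)$. Regard the upper limit of player 2's decisions as its output. By Lemma 2, privacy makes the two laws of this output equivalent. Convergence makes them distinct point masses. ∎

**Remark 1.** Multiply these costs by a smooth compactly supported function equal to 1 near $[-1,1]^2$. The games then satisfy all the assumptions of [1], including global boundedness of $F_i$. Theorems 2 and 4 of [1] therefore fail as stated. The proof there treats the estimates $v^k$ as observed, whereas only their noisy versions are. The example does not concern the narrower adjacency of [2], [8].

## III. A Differentially-Private Distributed Algorithm for Monotone Aggregative Games

We separate learning from communication. A *probe of tolerance $\rho$* at $x\in K$ is a procedure that gives each player a vector $h_i$. It is *accurate* if $|h_i-\phi_i(x)|\le\rho$ for all $i$. The errors may be biased. The *price* of the probe is $\rho^{-2}$. We implement probes below in two ways, by noisy consensus and by private bits.

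For $\alpha>0$ and a positive integer $S$ with $30S\alpha\le G$, put
$$H=\Big\lceil\log_2\frac G\alpha\Big\rceil,\quad V=25SG^2,\quad\eta=\frac\alpha V,\quad T=\Big\lceil\frac{3SV}{\alpha^2}\Big\rceil,\quad r=2^{-S},\quad\kappa_s=30s\alpha .$$
Let $D(z',z)=\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle$, where
$$\psi(z)=(|z|+r)\ln(1+|z|/r)-|z|.$$

---

**Algorithm 1: Restarted learning with a norm penalty**

Start from any $a^0\in K$. In stage $s=1,\dots,S$, set $x^1=a^{s-1}$ and do the following for $t=1,\dots,T$.

a) Set $h_i^0=0$. For $\ell=1,\dots,H$, toss a fresh public coin. With probability $3/4$, leave this loop. Otherwise probe $x^t$ with tolerance $2^{-\ell}G$ to obtain $h_i^\ell$. Summing over the levels probed, put
$$g_i^t=\sum_\ell4^\ell(h_i^\ell-h_i^{\ell-1}).$$

b) With $z_i^t=x_i^t-a_i^{s-1}$, each player computes
$$\hat g_i^t=g_i^t+(\kappa_s-3\alpha)\operatorname{sgn}z_i^t,\qquad x_i^{t+1}=\arg\min_{y\in K_i}\big\{\eta\langle\hat g_i^t,y\rangle+D(y-a_i^{s-1},z_i^t)\big\}.$$

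End the stage with $a^s=\frac1T\sum_{t=1}^Tx^t$. The output is $a^S$.

---

### A. Convergence Analysis

In Lemmas 3 and 4 we assume that all probes are accurate and that $S\ge\max\{9,H\}$. We write $\mathbb E_t$ for expectation given everything before step $t$.

**Lemma 3.** *We have $|\mathbb E_tg_i^t-\phi_i(x^t)|\le\alpha$, $\;|g_i^t|\le12G^2/\alpha$, $\;\eta|\hat g_i^t|\le1$, and $\mathbb E_t|\hat g_i^t|^2\le V$.*

*Proof.* Let $I_\ell$ indicate that level $\ell$ is probed, with $I_0=1$, so that $\mathbb E_tI_\ell=4^{-\ell}$. Put $\Delta_\ell=h_i^\ell-\phi_i(x^t)$ if $I_\ell=1$, and $\Delta_\ell=0$ otherwise. Then $|\Delta_\ell|\le2^{-\ell}G$, and summation by parts gives
$$g_i^t-\phi_i(x^t)=\sum_{\ell=0}^{H-1}(4^\ell I_\ell-4^{\ell+1}I_{\ell+1})\Delta_\ell+4^HI_H\Delta_H .$$
The coin deciding $I_{\ell+1}$ is tossed after $\Delta_\ell$ is determined. The terms of the sum are therefore martingale differences, each with second moment at most $3G^2$. The last term has mean of norm at most $2^{-H}G\le\alpha$, and second moment at most $G^2$. This proves the bias bound.

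The penalty has norm at most $G$, so
$$(\mathbb E_t|\hat g_i^t|^2)^{1/2}\le(3+\sqrt{3H})G\le\sqrt V.$$
Finally, $|g_i^t|\le\sum_{\ell=1}^H3G2^\ell\le12G^2/\alpha$. Hence $|\hat g_i^t|\le13G^2/\alpha\le1/\eta$. ∎

**Lemma 4.** *Fix a stage $s$, and put $\delta_i=\frac1T\sum_t|z_i^t|$ and $\iota=2^{-S}G^2/\alpha$. There is a random variable $W_i$ such that, for all $y_i\in K_i$,*
$$\frac1T\sum_t\langle\phi_i(x^t),x_i^t-y_i\rangle+(\kappa_s-5\alpha)\delta_i\le\kappa_s|y_i-a_i^{s-1}|+W_i .\tag{1}$$
*It satisfies $\mathbb EW_i\le97\iota$ and $\mathbb P(W_i>8\alpha)\le6e^{-S}$.*

*Proof.* We drop the index $i$ and put $w=y_i-a_i^{s-1}$.

The Hessian of $\psi$ has radial eigenvalue $1/(|z|+r)$ and tangential eigenvalues $\ln(1+|z|/r)/|z|\ge1/(|z|+r)$. With $b=|z|+r$ and $h=|z'-z|$, Taylor's formula gives
$$D(z',z)\ge\int_0^1\frac{(1-\tau)h^2}{b+\tau h}\,d\tau=(b+h)\ln(1+h/b)-h.$$
Maximizing over $h$ shows that, for $0\le c\le1$,
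$$c|z'-z|-D(z',z)\le b(e^c-1-c)\le bc^2.\tag{2}$$

The optimality condition for step b) gives
$$\eta\langle\hat g^t,z^t-w\rangle\le D(w,z^t)-D(w,z^{t+1})+\eta\langle\hat g^t,z^t-z^{t+1}\rangle-D(z^{t+1},z^t).$$
Apply (2) with $c=\eta|\hat g^t|$ and sum over $t$. Since $D(w,0)=\psi(w)\le|w|\ln(1+2/r)\le S|w|$ and $S/(\eta T)\le\alpha$, we obtain
$$\frac1T\sum_t\langle\hat g^t,z^t-w\rangle\le\alpha|w|+\frac\eta T\sum_t(|z^t|+r)|\hat g^t|^2.\tag{3}$$

Let $\chi^t=g^t-\mathbb E_tg^t$ and $\bar\chi=\frac1T\sum_t\chi^t$. The vector $\hat g^t$ is the sum of $\phi_i(x^t)$, the penalty, the bias and $\chi^t$. We treat the last three as follows.

- The penalty satisfies $\langle\operatorname{sgn}z^t,z^t-w\rangle\ge|z^t|-|w|$.
- The bias contributes at most $\alpha(|z^t|+|w|)$.
- Since $|w|\le2$, we have $\langle\bar\chi,w\rangle\le\alpha|w|+2(|\bar\chi|-\alpha)_+$.

Thus (3) yields (1) with
$$W=\frac1T\sum_t\Big[\eta(|z^t|+r)|\hat g^t|^2-\alpha|z^t|-\langle\chi^t,z^t\rangle\Big]+2(|\bar\chi|-\alpha)_+ .$$

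Consider the three martingale difference sequences
$$\chi^t,\qquad\tfrac12\langle\chi^t,z^t\rangle,\qquad\eta\big(|\hat g^t|^2-\mathbb E_t|\hat g^t|^2\big).$$
By Lemma 3, each is bounded by $V/\alpha$ and has conditional second moments at most $V$. By Lemma 1, each has average of norm at most $\alpha$, except with probability $2e^{-S}$. We also have $\eta\,\mathbb E_t|\hat g^t|^2\le\alpha$ and $|z^t|+r\le3$. So $W\le6\alpha+2\alpha$ outside the three exceptional events.

For the mean, the bracket in $W$ has conditional expectation at most $\alpha r$, and $|\bar\chi|\le24G^2/\alpha$. Hence $\mathbb EW\le\alpha r+96e^{-S}G^2/\alpha\le97\iota$. ∎

We measure progress from stage to stage by
$$\Gamma_s=\max_{y\in K}\big\{\langle\phi(y),a^s-y\rangle_m-\kappa_s\|y-a^s\|_1\big\}\ge0 .$$
Call a probe *reliable* if, given the past, it is accurate with probability at least $1-2e^{-2S}$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $30S\alpha\le G$, and let all probes be reliable. With probability at least $1-500m(G/\alpha)^32^{-S}$,*
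$$\operatorname{gap}(a^S)\le62S\alpha,\qquad\Gamma_S\le\alpha,\qquad\text{total price}\le152S^4/\alpha^2 .$$

*Proof.* Put $p_0=(G/\alpha)^32^{-S}$. We may assume $500mp_0<1$, which implies $S\ge\max\{9,H\}$.

Since $T\le76S^2G^2/\alpha^2$, there are at most $76S^4G^2/\alpha^2$ probes. As $S^4e^{-2S}\le2^{-S}$, all of them are accurate except with probability $152p_0$. We may therefore analyze the run in which the first inaccurate probe, and every later probe, is replaced by exact values. Lemmas 3 and 4 apply to this run.

*Part I: the population slows down.* In stage $s$, let $\delta$ and $W$ be the averages over players of $\delta_i$ and $W_i$. Then $\|a^s-a^{s-1}\|_1\le\delta$. Averaging (1) and using monotonicity gives, for all $y\in K$,
$$\langle\phi(y),a^s-y\rangle_m+(\kappa_s-5\alpha)\delta\le\kappa_s\|y-a^{s-1}\|_1+W.\tag{4}$$
By the triangle inequality, this implies
$$\Gamma_s\le5\alpha\delta+W.\tag{5}$$

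Next take $y=(a^s+a^{s-1})/2$. The definition of $\Gamma_{s-1}$ gives
$$-\langle\phi(y),a^s-y\rangle_m=\langle\phi(y),a^{s-1}-y\rangle_m\le\Gamma_{s-1}+\kappa_{s-1}\delta/2.$$
Add this to (4). Since $(\kappa_s+\kappa_{s-1})/2=\kappa_s-15\alpha$, we get
$$10\alpha\delta\le\Gamma_{s-1}+W.\tag{6}$$

Relations (5) and (6) give $\Gamma_s\le\frac12\Gamma_{s-1}+\frac32W$. As $\Gamma_0\le2G$, it follows that $\mathbb E\Gamma_s\le2^{1-s}G+291\iota$. In the last stage, therefore, $\mathbb E\Gamma_S\le293\iota$ and $\mathbb E\delta\le40\iota/\alpha$. By Markov's inequality, $\Gamma_S\le\alpha$ and $\delta\le\alpha$ except with probability $333p_0$. By Lemma 4, every $W_i$ of that stage is at most $8\alpha$ except with probability $6mp_0$.

*Part II: every player is nearly optimal.* Work in the last stage and write $a=a^S$. Assumption 2 gives
$$|\phi_i(x_i^t,a_{-i})-\phi_i(x^t)|\le\|x^t-a\|_1,$$
and the right side has time average at most $2\delta$. By convexity and (1), every $y_i\in K_i$ satisfies
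$$J_i(a)-J_i(y_i,a_{-i})\le\frac1T\sum_t\langle\phi_i(x_i^t,a_{-i}),x_i^t-y_i\rangle\le2\kappa_S+W_i+4\delta\le62S\alpha .$$

*Part III: the price.* The prices of the $ST$ steps depend only on the coins and are independent. Each has mean $H/G^2\le S/G^2$ and is at most $\sum_{\ell=1}^H4^\ell/G^2\le6/\alpha^2$. Apply Lemma 1 with $b=6/\alpha^2$, $s=S/G^2$ and $v=bs$. The total is at most $2S^2T/G^2\le152S^4/\alpha^2$, except with probability $2e^{-S}\le2p_0$.

The exceptional probabilities sum to at most $500mp_0$. ∎

Up to logarithms, then, an equilibrium of accuracy $\alpha$ has the price of a single probe of tolerance $\alpha$.

We first apply this in the communication model of [1], where the message of player $i$ in round $k$ is $v_i^k+\zeta_i^k$.

**Assumption 4.** Given the past, $\zeta_i^k$ has mean zero and second moment at most a known number $\sigma_k^2$. The weights $\omega_k=1/(1+\sigma_k^2)$ satisfy $\Omega_k:=\sum_{j\le k}\omega_j\to\infty$.

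The *weight* of a block of rounds is the sum of its $\omega_k$.

**Lemma 5.** *Under Assumptions 1–4, a reliable probe of tolerance $\rho\le G$ can be carried out in a block of weight $O(S/\rho^2)$. The constant depends only on $m$, $\nu$ and $G$.*

*Proof.* A *trial* starts in some round $k_0$ with $v_i^{k_0}=x_i$. It runs the weakened consensus iteration of [1],
$$v_i^{k+1}=v_i^k+\gamma^k\sum_{j\ne i}L_{ij}(v_j^k+\zeta_j^k-v_i^k-\zeta_i^k),$$
with
$$A_{k_0}=2/\nu,\qquad A_{k+1}=A_k+\omega_k,\qquad\gamma^k=\frac{\omega_k}{\nu A_{k+1}}\le\frac12 .$$
This iteration preserves the average $\bar x$. Conditionally on the start of the trial, $\mathcal E_k=\mathbb E\sum_i|v_i^k-\bar x|^2$ satisfies $\mathcal E_{k_0}\le m$ and
$$\mathcal E_{k+1}\le(1-\nu\gamma^k)^2\mathcal E_k+4m(\gamma^k\sigma_k)^2 .$$
Since $1-\nu\gamma^k=A_k/A_{k+1}$, we have $A_{k+1}^2\mathcal E_{k+1}\le A_k^2\mathcal E_k+4m\omega_k/\nu^2$. By induction, $\mathcal E_k\le4m/(\nu^2A_k)$.

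Stop the trial once its weight reaches $1296m/(\nu\rho)^2$, and form the candidates $F_i(x_i,\Pi_Uv_i)$. Their total mean square error is at most $\rho^2/324$. With probability at least $35/36$, every player's candidate is then within $\rho/3$ of $\phi_i(x)$. We call such a trial good.

Perform $2S$ trials. More than $S$ of them are good, except with probability $\binom{2S}S36^{-S}\le e^{-2S}$. Following [24], each player returns one of its candidates that lies within $2\rho/3$ of more than $S$ of its candidates, or its first candidate if there is none. When more than $S$ trials are good, such a candidate exists and lies within $2\rho/3$ of a good one, so the probe is accurate.

The total weight is at most $2S\big(1296m/(\nu\rho)^2+1\big)$. ∎

To converge exactly, the players run epochs $n=11,12,\dots$. In epoch $n$ they apply Algorithm 1, with the probes of Lemma 5, to the costs $f_i+\tau_n|x_i|^2/2$. They use the gradient bound $G+1$ and
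$$\alpha=2^{-n},\qquad S=4n,\qquad\tau_n=n^{3/2}2^{-n}.$$
Their decision $\hat x^k$ in round $k$ is the output of the last completed epoch.

**Theorem 1.** *Under Assumptions 1–4, almost surely $\hat x^k$ converges to the Nash equilibrium of least norm, and*
$$\operatorname{gap}(\hat x^k)=O\Big(\frac{\ln^4\Omega_k}{\sqrt{\Omega_k}}\Big).$$

*Proof.* Every epoch ends because $\Omega_k\to\infty$. The failure probability of Proposition 2 in epoch $n$ is $O(2^{-n})$. By the Borel–Cantelli lemma, its conclusions almost surely hold for all large $n$.

*Part I: convergence.* Let $a$ be the output of such an epoch. Let $x_{\tau_n}$ be the equilibrium of the regularized game, and put $y=(a+x_{\tau_n})/2$. Strong monotonicity of that game and $\Gamma_S\le\alpha$ give
$$\frac{\tau_n}4\|a-x_{\tau_n}\|_2^2\le\langle\phi(y)+\tau_ny,\,a-y\rangle_m\le\alpha+\kappa_S\le121n2^{-n}.$$
Thus $\|a-x_{\tau_n}\|_2^2\le484/\sqrt n$. For a continuous monotone map on a compact convex set, the Tikhonov solutions $x_\tau$ converge to the least-norm solution as $\tau\downarrow0$ [25, Sec. 12.2]. This proves convergence.

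*Part II: rate.* In the original game, $\operatorname{gap}(a)\le62S\alpha+\tau_n/2=O(n^{3/2}2^{-n})$. By Lemma 5 and the price bound, epoch $n$ has weight $O(n^54^n)$. Hence $\Omega_k=O(n^54^n)$ throughout epoch $n+1$. The function $t\mapsto t^{-1/2}\ln^4t$ is eventually decreasing, so $\Omega_k^{-1/2}\ln^4\Omega_k$ is at least a constant times $n^{3/2}2^{-n}$. ∎

**Remark 2.** Theorem 1 of [1] requires a sequence with $\sum\gamma^k=\infty$ and $\sum(\gamma^k)^2(1+\sigma_k^2)<\infty$. By the Cauchy–Schwarz inequality, this forces $\Omega_k\to\infty$. Every noise schedule admitted there is thus covered. Our rate is $\tilde O(k^{-1/2})$ for bounded variance and $\tilde O(k^{-1/5})$ for their example $\sigma_k\sim k^{0.3}$. Their theorem has no rate: the $O(1/k)$ mentioned in a remark of [1] is inferred from summability alone, which does not imply it. Unlike their algorithm, ours needs public coins and bounds on the problem constants.

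### B. Privacy Analysis

By Proposition 1, a finite budget requires giving up exactness. Given $\epsilon>0$ and $\beta\in(0,1)$, we run Algorithm 1 once, with
$$S=\Big\lceil3\log_2\frac{8mG(1+\epsilon)}\beta\Big\rceil,\quad q=S+\lceil\epsilon\rceil,\quad\epsilon_0=\frac\epsilon q,\quad\alpha=700\sqrt{\frac{S^5dq}{m\epsilon^2}} .\tag{7}$$
If $30S\alpha>G$, the players send nothing and output $a^0$. Otherwise they use the following probe. Here $B=7\sqrt d/\epsilon_0$, and $c_d=\mathbb E|w_1|$ for $w$ uniform on the unit sphere of $\mathbb R^d$.

---

**Algorithm 2: A private probe of tolerance $\rho$ at $x$**

If $\rho\ge1$, set $u=\Pi_U0$. Otherwise make $\lceil9SB^2/\rho^2\rceil$ requests, each as follows.

a) Draw publicly a uniform player $j$ and a uniform unit vector $w$.

b) Player $j$ draws a bit $b\in\{-1,1\}$ with mean $\frac{\epsilon_0}3|x_j|\operatorname{sgn}\langle w,x_j\rangle$. If it has already answered $q$ requests since the start of Algorithm 1, it draws a fair bit instead.

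c) The bit is relayed from neighbor to neighbor, and everyone records $Y=3bw/(\epsilon_0c_d)$.

After the last request, set $u$ to the projection onto $U$ of the average of the vectors $Y$. In either case, player $i$ obtains $h_i=F_i(x_i,u)$.

---

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 with the parameters (7) and the probes of Algorithm 2 is $\epsilon$-differentially private over its entire execution. For an absolute constant $C$, its output $a$ satisfies, with probability at least $1-\beta$,*
$$\operatorname{gap}(a)\le C\,\ln^4\!\Big(\frac{8mG(1+\epsilon)}\beta\Big)\sqrt{\frac d{m\min\{\epsilon,\epsilon^2\}}}\,.$$

*Proof. Part I: privacy.* Fix the public randomness. The observation is then determined by a finite string of bits, and each player's iterate is determined by its own cost and the earlier bits. The probability of a string is a product of conditional probabilities, one for each bit. Replacing $f_i$ changes at most $q$ of these factors, each by a ratio of at most
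$$\frac{1+\epsilon_0/3}{1-\epsilon_0/3}\le1+\epsilon_0\le e^{\epsilon_0},$$
where we used $\epsilon_0\le1$. The total ratio is at most $e^\epsilon$.

*Part II: accuracy.* We show that $\operatorname{gap}(a)\le62S\alpha$. This suffices because $q/\epsilon^2\le3S/\min\{\epsilon,\epsilon^2\}$. If $30S\alpha>G$, the bound follows from $\operatorname{gap}\le2G$.

Otherwise, first consider the run with no limit on the number of informative answers. By rotational symmetry, $\mathbb E[w\operatorname{sgn}\langle w,x_j\rangle]=c_d\operatorname{sgn}x_j$. Hence, given the past, the vectors $Y$ of a probe are independent with mean $\bar x$. Hölder's inequality gives
$$c_d\ge(\mathbb Ew_1^2)^{3/2}(\mathbb Ew_1^4)^{-1/2}\ge(3d)^{-1/2},$$
so $|Y-\bar x|\le B$. By Lemma 1, $|u-\bar x|\le\rho$ except with probability $2e^{-3S}\le e^{-2S}$. For $\rho\ge1$ this inequality always holds. The probes are therefore reliable.

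A probe makes at most $490Sd/(\epsilon_0\rho)^2$ requests. On the event of Proposition 2, the total number of requests is at most
$$\frac{490\cdot152\,S^5d}{\epsilon_0^2\alpha^2}\le\frac{mq}6 .$$
Among the first $n=\lfloor mq/6\rfloor$ requests, some player is chosen at least $q$ times with probability at most
$$m\binom nqm^{-q}\le m(e/6)^q\le m2^{-S}.$$
Outside this event and the failure event of Proposition 2, the runs with and without the limit coincide. Since $\alpha\ge(m\epsilon)^{-1/2}$, the total failure probability is at most $501m(G/\alpha)^32^{-S}\le\beta$. ∎

**Remark 3.** The accuracy does not depend on the graph, and it depends on $G$ only through the logarithm. Each player originates only $q$ informative bits. The privacy proof needs no bound on the gradients. With $\epsilon=m^{-1/4}$ and $d,G,\beta$ fixed, the budget and the gap vanish together. For polymatrix games, [11] shows that this is impossible against an adversary who sees all channels.

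## IV. Extension to Stochastic Aggregative Games

Now let $f_i(x_i,u)=\mathbb Ef_i(x_i,u,\xi_i)$, and impose Assumptions 1 and 2 on these expected costs. In round $k$, player $i$ can obtain one sample $\tilde F_i(x_i,u,\xi_i^k)$. Given the past, this sample has mean $F_i(x_i,u)$ and variance at most a known number $\mu_k^2$.

**Theorem 3.** *Redefine $\omega_k=1/(1+\sigma_k^2+\mu_k^2)$, and suppose $\Omega_k\to\infty$. Then the conclusions of Theorem 1 can be achieved from samples alone. So can those of Theorem 2, where one takes $\sigma_k=0$.*

*Proof.* The $\omega_k$-weighted average of samples at a fixed point, over a block of weight at least $A$, is unbiased. Its mean square error is at most
$$\frac{\sum_k\omega_k^2\mu_k^2}{(\sum_k\omega_k)^2}\le\frac1A .$$

For Theorem 1, modify each trial of Lemma 5. Run consensus for weight $A=2592m/(\nu\rho)^2$, and then estimate $F_i(x_i,\Pi_Uv_i)$ in a second block of weight $A$. The total mean square error is at most $4m/(\nu^2A)+m/A\le\rho^2/324$. The rest of the proof is unchanged.

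For Theorem 2, run Algorithm 2 with tolerance $\rho/2$. Then estimate $F_i(x_i,u)$ locally, in a block of weight $4me^{2S}/\rho^2$. By Chebyshev's inequality, all local errors are at most $\rho/2$ except with probability $e^{-2S}$, so the probe is reliable. The bound on the number of requests grows by a factor of four, which is offset by doubling $\alpha$. The privacy argument applies after conditioning also on the vectors $\xi_i^k$. ∎

**Remark 4.** The stepsize conditions of Theorem 3 of [1] imply $\Omega_k\to\infty$. With their sequences $\lambda^k$ and $\gamma^k$, put $c_k=\min\{\lambda^k,\gamma^k\}$. The terms with $\lambda^k>\gamma^k$ contribute at most $\sum(\lambda^k)^2/\gamma^k<\infty$ to $\sum\lambda^k$, so $\sum c_k=\infty$. Their conditions also give $\sum c_k^2/\omega_k<\infty$. The Cauchy–Schwarz inequality completes the argument.

## V. Lower Bounds

Recall that $N=m\min\{\epsilon,\epsilon^2\}/d$. The next result allows any graph, arbitrary messages and infinitely many rounds.

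**Theorem 4.** *There are absolute constants $c,N_0>0$ with the following property. Let $m$ and $d$ be even and $N\ge N_0$. Consider any algorithm that is $\epsilon$-differentially private on the strictly monotone games satisfying Assumptions 1 and 2 with $G=4$. On one of these games, with probability at least $1/20$, its output $x$ satisfies*

1. *$\operatorname{gap}(x)\ge c\sqrt{\ln N/N}$, if $\epsilon\le1$;*
2. *$\operatorname{gap}(x)\ge c/\sqrt N$, if $1\le\epsilon\le d/6400$.*

The first case embeds a noisy search problem, in the spirit of [22], into the game. The information bounds in the two cases adapt arguments of [20] and [21], respectively.

*Proof.* Let $n=d/2$ and split the aggregate as $\bar x=(u,v)\in\mathbb R^n\times\mathbb R^n$. Fix $\alpha\in(0,1)$, to be chosen below.

Half of the players, the *leaders*, act in the unit ball of the first block and have cost $\langle x_i,v\rangle$. The others, the *followers*, act in the unit ball of the second block. A follower has one of two kinds of cost:
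$$\text{anchor }c_i,\ |c_i|\le1:\qquad2\sqrt{|x_i-c_i|^2+\alpha^2/16}-\langle x_i,u\rangle,$$
$$\text{threshold }\theta,\ |\theta|\le\tfrac14:\qquad\langle x_i,\theta-u\rangle .$$
The bilinear terms cancel in $\langle\phi(x)-\phi(y),x-y\rangle_m$, so every such game is monotone.

We run the algorithm after adding $\alpha|x_i|^2/2$ to every cost. The resulting games are strictly monotone and satisfy the assumptions with $G=4$. The addition changes gaps by at most $\alpha/2$. It therefore suffices to show that, for a random choice of game, the gap in the unmodified game exceeds $\alpha$ with probability at least $1/20$.

Suppose that this gap is at most $\alpha$. Then
$$2\langle u,v\rangle+|v|\le\alpha,\qquad|x_i-c_i|\le\alpha,\qquad|u-\theta|-\langle x_i,u-\theta\rangle\le\alpha .\tag{8}$$
The first inequality is the average of the leaders' best-response conditions. The second holds for anchored followers, by comparing $x_i$ with $c_i$ and using $|u|\le1/2$. The third is the best-response condition of a threshold follower.

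*Part I: $\epsilon\le1$.* Put $\alpha=\frac1{200}\sqrt{\ln N/N}$ and $p=20\alpha$. Let $\Theta$ be a maximal subset of the ball of radius $1/4$ with pairwise distances greater than $4\alpha$. Comparing volumes gives $|\Theta|\ge(16\alpha)^{-n}$, so $\ln|\Theta|\ge\frac d8\ln N$ for large $N$.

Draw $\theta$ uniformly from $\Theta$. Independently, give each follower the threshold $\theta$ with probability $p$, and the anchor $0$ otherwise. By Chebyshev's inequality, more than $5\alpha m$ followers receive the threshold, except with probability $2/(5\alpha m)$. This is at most $1/4$ for large $N$, because $m\ge N$.

On this event, (8) forces $|u-\theta|\le2\alpha$. Suppose otherwise, and put $w=\operatorname{sgn}(u-\theta)$. Every threshold follower has $\langle x_i,w\rangle>1/2$, so $\langle v,w\rangle>5\alpha/2-\alpha/2=2\alpha$. Then
$$2\langle u,v\rangle+|v|\ge2\langle\theta,v\rangle+|v|\ge|v|/2>\alpha,$$
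which contradicts (8). The leaders' outputs therefore identify $\theta$.

We now bound the information available about $\theta$. Let $P_\theta$ be the law of $\mathcal O$ given $\theta$, and let $P_*$ be its law when all followers are anchored at $0$. By Lemma 2,
$$\frac{dP_\theta}{dP_*}=\prod_iR_i,\qquad R_i=1+p(\ell_i-1),\qquad e^{-\epsilon}\le\ell_i\le e^\epsilon .$$
The product runs over the followers, and $\ell_i$ is the ratio of the factors $\pi_i$ for the two costs.

Let $P^{-i}$ be the law obtained from $P_\theta$ by forcing follower $i$ to be anchored. Then $dP_\theta/dP^{-i}=R_i$, so $\mathbb E^{-i}R_i=1$ and
$$\mathbb E_\theta\ln R_i\le\mathbb E_\theta(R_i-1)=\mathbb E^{-i}(R_i-1)^2\le3p^2\epsilon^2 .$$
Consequently
$$I(\theta;\mathcal O)\le\max_\theta\mathrm{KL}(P_\theta\|P_*)\le600m\epsilon^2\alpha^2=0.015\,d\ln N .$$
By Lemma 2, the leaders' outputs depend on $\theta$ only through $\mathcal O$. Fano's inequality bounds the probability of identifying $\theta$ by $0.12+\ln2/\ln|\Theta|$, which is at most $1/4$ for large $N$. Thus the gap exceeds $\alpha$ with probability at least $1/2$.

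*Part II: $1\le\epsilon\le d/6400$.* Put $p=(8N)^{-1/2}$ and $\alpha=p/100$. Draw $\theta$ uniformly from $[-p,p]^n$. Given $\theta$, draw vectors $s_i\in\{-1,1\}^n$ with all entries independent and $\mathbb Es_i=\theta$. Anchor follower $i$ at $c_i=s_i/\sqrt n$, and let $\bar c$ be the average of the $m/2$ anchors. Then
$$\mathbb E|\bar c-\theta/\sqrt n|\le\sqrt{2/m}\le p/20 .$$

Put $y=-2u$, so that $|y|\le1$, and define
$$Z=\frac{|\theta|-\langle y,\theta\rangle}{\sqrt n}\in[0,2p].$$
The function $z\mapsto|z|-\langle y,z\rangle$ is 2-Lipschitz. Under (8), it is at most $2\alpha$ at $z=2v$, and $|2v-\bar c|\le\alpha$. Hence $Z\le4\alpha+2|\bar c-\theta/\sqrt n|$ whenever the gap is at most $\alpha$. If the gap exceeded $\alpha$ with probability less than $1/20$, we would have
$$\mathbb EZ\le\frac p{10}+\frac p{25}+\frac p{10}<\frac p4 .\tag{9}$$

To contradict this, fix $\theta$ and put $M_i=\mathbb E_\theta[s_i-\theta\mid\mathcal O]$. By Lemma 2, the posterior probabilities of $s_i$ are at most $e^\epsilon$ times the prior ones. Jensen's inequality and Hoeffding's lemma then give $\langle z,M_i\rangle\le\epsilon+|z|^2/2$ for every $z$. Taking $z=M_i$ yields $|M_i|^2\le2\epsilon$. Conditional independence gives $\mathbb E_\theta\langle M_i,M_j\rangle=0$ for $i\ne j$. Therefore
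$$\mathbb E_\theta\Big|\sum_iM_i\Big|\le\sqrt{m\epsilon}.$$

Differentiating the law of the $s_i$ gives
$$\partial_{\theta_j}\mathbb E_\theta y_j=\frac{\mathbb E_\theta\big[y_j\sum_i(s_{ij}-\theta_j)\big]}{1-\theta_j^2}=\frac{\mathbb E_\theta\big[y_j\sum_iM_{ij}\big]}{1-\theta_j^2},$$
since $y$ is independent of the $s_i$ given $\mathcal O$. Integrating by parts in each $\theta_j$, we obtain
$$\mathbb E\langle y,\theta\rangle=\mathbb E\sum_j\frac{p^2-\theta_j^2}{2(1-\theta_j^2)}\,y_j\sum_iM_{ij}\le\frac{p^2}2\sqrt{m\epsilon}=\frac{p\sqrt n}4 .$$
On the other hand, $\mathbb E|\theta|\ge n^{-1/2}\sum_j\mathbb E|\theta_j|=p\sqrt n/2$. Thus $\mathbb EZ\ge p/4$, which contradicts (9). ∎

**Remark 5.** For $\epsilon\le1$, the average of $m$ private vectors in the unit ball can be estimated with error $O(N^{-1/2})$ [19]. Theorem 4 shows that making every player nearly optimal is strictly harder. Theorem 2 shows that it is harder by at most logarithmic factors.

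## VI. Conclusions

Exact convergence under growing message noise does not need strict monotonicity, and it comes with an explicit rate. It cannot be combined with a finite privacy budget that protects an entire cost function. Under such a budget, the best achievable Nash gap is $\sqrt{d/(m\min\{\epsilon,\epsilon^2\})}$ up to logarithmic factors, in the range covered by Theorem 4. It is attained on every connected graph without a mediator.

Our constants are large, so the results concern orders of magnitude. The exact logarithmic factor remains open, as does the optimal accuracy for $d=1$ or $\epsilon>\max\{1,d/6400\}$.

## References

[1] Y. Wang and A. Nedić, "Differentially-private distributed algorithms for aggregative games with guaranteed convergence," arXiv:2209.01486, version of September 2022.

[2] Y. Wang and A. Nedić, journal version of [1], *IEEE Trans. Autom. Control*, 69(8):5168–5183, 2024.

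[3] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Oper. Res.*, 64(3), 2016.

[4] R. Cummings, M. Kearns, A. Roth, and Z. S. Wu, "Privacy and truthful equilibrium selection for aggregative games," *WINE*, 2015.

[5] M. Ye, G. Hu, L. Xie, and S. Xu, "Differentially private distributed Nash equilibrium seeking for aggregative games," *IEEE Trans. Autom. Control*, 67(5):2451–2458, 2022.

[6] J. Wang, J.-F. Zhang, and X. He, "Differentially private distributed algorithms for stochastic aggregative games," *Automatica*, 142:110440, 2022.

[7] Y. Chen and Q. Ma, "Differentially private distributed Nash equilibrium seeking over time-varying digraphs," *IEEE Trans. Control Netw. Syst.*, 12(4):2786–2797, 2025.

[8] Q. Meng and Q. Ma, "Dual privacy guarantees for distributed Nash equilibrium seeking in aggregative games," arXiv:2605.26931, 2026.

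[9] J. Lei, U. V. Shanbhag, and J. Chen, "A distributed iterative Tikhonov method for networked monotone aggregative hierarchical stochastic games," arXiv:2304.03651, 2023.

[10] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: obstructions, trade-offs, and optimal algorithm design," *Automatica*, 81, 2017.

[11] M. Liu, G. Farina, and A. Ozdaglar, "Differentially private equilibrium finding in polymatrix games," *ICLR*, 2026.

[12] Z. Allen-Zhu, "How to make the gradients small stochastically: even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[13] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *J. Mach. Learn. Res.*, 25, 2024.

[14] Y. Ji, G. Lan, and J. Zhu, "Computation of strong solutions to stochastic variational inequalities," arXiv:2609.04188, 2026.

[15] A. Jacobsen and A. Cutkosky, "Parameter-free mirror descent," *COLT*, 2022.

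[16] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 63(5), 2015.

[17] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," *NeurIPS*, 2021.

[18] A. Alacaoglu, D. Kim, and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity," arXiv:2402.05071, 2024.

[19] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 113(521), 2018.

[20] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," *FOCS*, 2019.

[21] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 1(3), 2020.

[22] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," *SODA*, 2007.

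[23] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 22(4), 1994.

[24] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[25] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
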